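# The Optimal Approximation Ratio for Ranking with Slot Constraints and Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ranking with slot constraints, a reviewer examines candidates in ranked order until the relevant ones can be matched to all of $s$ slots. The best known approximation ratio for the expected number of reviews is $O(\log s)$, and we show that the greedy MatchRank algorithm loses a factor $\Omega(\log s)$ even for independent candidates. We then show that a small amount of noise removes the dependence on $s$. Suppose that relevances are arbitrarily correlated, but each candidate also drops out independently with probability $\eta$. Using only samples from the relevance model, our algorithm FillRank achieves the ratio
$$\frac{2\ln(1/\eta)}{1-\eta}+\varepsilon$$
in polynomial time. For every fixed $\eta$, any constant below $2\ln(1/\eta)/(1-\eta)$ is NP-hard to achieve. The algorithm rests on a convex extension of the expected number of reviews, and it applies to every matroid.

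## 1 Introduction

A ranking determines where a human reviewer spends effort. When all relevant candidates are interchangeable, the Probability Ranking Principle (PRP) says to sort them by probability of relevance [20]. Guo, Wang, Thymes and Joachims [13] observed that this fails in admissions, hiring and trial recruitment, where relevant candidates must be matched to limited slots. Their MatchRank algorithm greedily maximizes the expected size of the matching, and each of its prefixes is asymptotically within a factor $1-1/e$ of optimal.

The purpose of these applications is to fill *all* slots. Accordingly, the experiments in [13] measure $k_{\min}$, the number of reviews needed to do so. A $1-1/e$ guarantee allows over a third of the slots to remain empty, and it gives no constant ratio for $k_{\min}$. General methods for submodular ranking give a logarithmic ratio [2, 7], and set cover is an obstacle to doing better under arbitrary correlations [12].

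That obstacle depends on candidates being perfectly reliable. Real applicants withdraw, and real patients decline consent. We model this by letting each candidate drop out independently with probability $\eta$, with no other restriction on the relevance distribution. Define
$$\rho=\frac{\ln(1/\eta)}{1-\eta}\ \ge 1 .$$

We prove that **the approximation threshold for $\mathbb E[k_{\min}]$ is exactly $2\rho$**. The ratio does not depend on the number of slots, the number of candidates or the correlations. It is below $5.12$ for a dropout rate of 10%. It is below $2.38$ for independent applicants whose admission probabilities are clipped at $0.3$, the clipping level in the admission experiment of [13].

We also obtain an approximate PRP for slot constraints. There is one efficiently computable randomized ranking whose top $O(\rho k)$ is, for every $k$, nearly as unlikely to leave a slot empty as the best shortlist of size $k$.

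## 2 Related Work

We describe the closest results and the ideas that we borrow.

**Submodular ranking and stochastic certification.** Azar and Gamzu [2] order elements to minimize the average cover time of submodular functions, which gives $O(\log s)$ for our problem. Ghuge, Moondra and Singh [12] order correlated random elements to find a matroid basis. They prove that the optimal ratio is logarithmic, even for partition matroids. Brody et al. [7] obtain a logarithmic ratio for ordering independent dice until every face has appeared. These results do not assume dropouts. We know of no earlier sublogarithmic ratio with dropouts, even for independent candidates.

**Min-sum set cover.** Constant ratios are known for a single slot [11] and for interchangeable slots [3, 4]. Our rounding is related to the linear transformations of fractional schedules in [3], and to the random stretching that gives ratio 2 for preemptive schedules in [14]. These works use linear relaxations, whose known extension to general matroids loses a logarithm in rounding [12].

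**Convexity for matroids.** Dughmi, Roughgarden and Yan [8] showed that the expected rank is concave when element $i$ is sampled with probability $1-e^{-x_i}$. We use their parametrization, but we need the probability of reaching a given rank. For i.i.d. samples, Kovačević [15] deduced log-concavity of this probability from the theory of Lorentzian polynomials [6]. Our Lemma 1 is the Poisson limit of that result. Log-concavity is lost when we average over correlated scenarios, and Lemma 2 overcomes this.

**Hardness of covering.** Our reduction follows Feige's approach to set cover [9]. Comparing exact coverage with Poisson coverage also underlies the hardness results in [5]. Hiding a question among dummy questions is a standard device for two-prover games [10, 16].

## 3 Problem Setting

There are $c$ candidates $\mathcal C=\{1,\dots,c\}$ and $s$ slots. The random matrix $R\in\{0,1\}^{c\times s}$ records which candidates are relevant to which slots, and we can sample from its distribution $P(R)$. For $X\subseteq\mathcal C$, let $\mathrm{MBM}(X\mid R)$ be the size of a maximum matching between $X$ and the slots.

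**Definition 1.** Let $0<\eta<1$. The model $P(R)$ is *$\eta$-noisy* if $R$ can be generated as $R_{ij}=\xi_i\tilde R_{ij}$. Here $\tilde R$ is an arbitrary random binary matrix. The bits $\xi_i$ are independent of each other and of $\tilde R$, with $\Pr[\xi_i=0]=\eta$.

We say that $i$ is *eligible* for slot $j$ if $\tilde R_{ij}=1$, and that $i$ *drops out* if $\xi_i=0$. Our algorithms know $\eta$ but never observe this decomposition. The definition includes the following cases.

- **Withdrawals:** Qualifications have arbitrary dependencies, and candidates become unavailable independently.
- **Clipped predictions:** Rows are independent, and each is zero with probability at least $\eta$. If a row has law $P_i$, give the corresponding row of $\tilde R$ the law $(P_i-\eta\delta_0)/(1-\eta)$.
- **Latent-variable models:** The previous condition holds given a shared hidden variable.

Noise alone does not make the greedy ranking good.

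**Example 1 (Suboptimality of MatchRank).** Take $G$ groups of slots with geometrically increasing sizes. A *generalist* is relevant to one random group, with probability proportional to its size, or to none. A *specialist* can only be relevant to one fixed group, with four times the generalist's probability. Generalists fill all groups at once. MatchRank instead uses specialists to fill the groups one after another, and needs $\Omega(G)=\Omega(\log s)$ times as many reviews. Section A.5 proves this for a model with $\eta=3/4$, where $2\rho<2.31$.

### 3.1 Ranking Objective

Let $\sigma_k$ be the set of the top $k$ candidates of a ranking $\sigma$, with $\sigma_k=\mathcal C$ for $k\ge c$. We allow a target $r\in\{1,\dots,s\}$, drawn independently of everything else from a given distribution. Define
$$L(X)=\Pr[\mathrm{MBM}(X\mid R)<r],\qquad \mathrm{cost}(\sigma)=\sum_{k=0}^{c-1}L(\sigma_k),\qquad \mathrm{OPT}=\min_\sigma\mathrm{cost}(\sigma).$$
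Thus $\mathrm{cost}(\sigma)$ is the expected number of reviews until $r$ slots can be filled or the pool is exhausted.

For $r=s$ the cost is $\mathbb E[k_{\min}]$. For uniform $r$, $L(X)$ is the expected fraction of empty slots, so it is equivalent to the objective that MatchRank optimizes.

### 3.2 FillRank Algorithm

The algorithm extends $L$ to a convex function, optimizes a nested sequence of fractional shortlists, and rounds that sequence to a ranking. For $y\in\mathbb R_+^c$ we write $|y|=\sum_i y_i$. Vectors are compared coordinatewise.

**Extending $L$.** For $v\ge0$, let
$$\psi(v)=\frac{1-\eta^{\min(1,v)}}{1-\eta}\ \le\ \rho v .$$
Let $X(y)$ contain each candidate $i$ independently with probability $\psi(y_i)$. Define
$$F(y)=\mathbb E\,L(X(y)),\qquad H(y)=\int_0^1F(y/u)\,du .$$
Both functions are continuous and nonincreasing, and $H(\mathbf 1_X)=L(X)$ for every set $X$. The function $F$ need not be convex, but we will prove that $H$ is.

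To obtain bounded gradients, we use $\tilde H(y)=\mathbb E\,H(y+\zeta)$ with $\zeta$ uniform on $[0,\frac1{2c}]^c$. Monotonicity gives
$$H\big(y+\tfrac1{2c}\mathbf 1\big)\le\tilde H(y)\le H(y).\tag{1}$$
An unbiased estimate of any of these functions takes one sample of $R$ and one matching computation.

**Constructing the ranking.** Each candidate receives a random threshold. It enters the ranking when twice its average fractional weight so far reaches that threshold.

> **Algorithm 1: FillRank**
>
> **Input:** a sampler for $P(R)$; noise level $\eta$; accuracy $\varepsilon$.
>
> 1. Minimize $\sum_{k=1}^{c-1}\tilde H(y^k)$, to expected additive error $\varepsilon$, subject to $0\le y^1\le\dots\le y^{c-1}\le\mathbf 1$ and $|y^k|\le k$. Set $y^k=\mathbf 1$ for $k\ge c$.
> 2. Set $y(t)=0$ for $0\le t<1$ and $y(t)=y^{\lfloor t\rfloor}+\frac1{2c}\mathbf 1$ for $t\ge1$.
> 3. Set $z(0)=0$ and $z(t)=\frac2t\int_0^t y(t')\,dt'$.
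> 4. Draw independent uniform $U_i\in(0,1)$, and set $\theta_i=\min\{t:\psi(z_i(t))\ge U_i\}$.
>
> **Output:** the candidates in increasing order of $\theta_i$.

### 3.3 Theoretical Analysis

Our main result consists of two matching bounds.

**Theorem 1.** *For every $\eta$-noisy model and every $\varepsilon>0$, FillRank uses time and samples polynomial in $c$, $s$ and $1/\varepsilon$. Its ranking satisfies*
$$\mathbb E[\mathrm{cost}(\sigma)]\le2\rho\,(\mathrm{OPT}+\varepsilon).$$

Since $\mathrm{OPT}\ge1$, the ratio is at most $2\rho(1+\varepsilon)$.

**Theorem 2.** *Fix a rational $\eta\in(0,1)$ and $\varepsilon>0$. On $\eta$-noisy models, it is NP-hard to approximate the minimum of $\mathbb E[k_{\min}]$ within $2\rho-\varepsilon$. This holds even if the number of slots is a constant, the distribution of $\tilde R$ is listed explicitly, and every row of $\tilde R$ has at most one nonzero entry.*

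The same convex function gives a guarantee at every depth. The shortlists that we compare against need not be nested.

**Theorem 3.** *Let $\gamma,\varepsilon\in(0,1]$ and $K=\lceil48\rho/\gamma\rceil$. For every $\eta$-noisy model, one can sample in expected polynomial time a ranking $\sigma$ such that, for every $1\le k\le c$,*
$$\mathbb E\,L(\sigma_{Kk})\le(1+\gamma)\min_{|X|\le k}L(X)+\varepsilon .$$

All proofs are in the supplementary material. For Theorem 1, we first fix $\tilde R$ and $r$, and show that the vectors $y$ with success probability at least $q$ form a convex set. The integral defining $H$ turns each such set into a convex function, and these functions can be averaged over arbitrary correlations. Rounding then loses a factor 2 from averaging over time, and a factor $\rho$ from converting time into reviews. Theorem 2 shows that both losses can be forced together.

## 4 Extensions and Future Work

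The proofs of Theorems 1 and 3 use only one property of matchings: $X\mapsto\mathrm{MBM}(X\mid\tilde R)$ is a matroid rank function. They therefore hold for any random matroid whose samples come with a rank oracle. In particular, consider the non-adaptive basis-finding problem of [12] when each element also fails independently with probability $\eta$, and probing ends once a basis is found or no elements remain. This problem has a $(2\rho+\varepsilon)$-approximation for every matroid and all correlations.

Our results are theoretical, and the running-time bound is a polynomial of high degree. A faster solver and an empirical comparison with MatchRank remain to be done. Our benchmark is the best ranking fixed in advance, as in [13]. We make no claim about policies that re-rank after each review.

## 5 Conclusion

With independent dropouts at rate $\eta$, the number of reviews needed to fill all slots has approximation threshold $2\ln(1/\eta)/(1-\eta)$. Any fixed dropout rate thus replaces a logarithmic ratio by a constant, under arbitrary slot constraints and dependencies. MatchRank does not attain a constant ratio, whereas FillRank attains the optimal one from the same kind of samples.

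## A Supplementary Material

### A.1 Convexity and Optimization of $H$

We use two known facts.

- Minkowski sums of M-convex sets are M-convex. The indicator vectors of the bases of a matroid form an M-convex set, as do the nonnegative integer vectors with a fixed sum [17].
- If a set $\mathcal J$ of nonnegative integer vectors is M-convex, then $\sum_{\alpha\in\mathcal J}x^\alpha/\alpha!$ is log-concave on the nonnegative orthant [6, Theorems 3.10 and 2.30].

The first paragraph of the next proof rederives the log-concavity in [15, Theorem 5.1].

**Lemma 1.** *Fix a matroid on $\mathcal C$ and $r\ge1$. For $x\in\mathbb R_+^c$, include each $i$ independently with probability $1-e^{-x_i}$. The probability $\varphi(x)$ that the resulting set has rank at least $r$ is log-concave in $x$.*

*Proof.* We may assume that the matroid has rank at least $r$, since otherwise $\varphi=0$. Add a loop $0$. For $n\ge r$, let $\mathcal J_n$ consist of the nonnegative integer vectors with sum $n$ whose support has rank at least $r$. This is the Minkowski sum of the bases of the rank-$r$ truncation and the nonnegative integer vectors with sum $n-r$. It is therefore M-convex, so $p_n(x)=n!\sum_{\alpha\in\mathcal J_n}x^\alpha/\alpha!$ is log-concave.

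It follows that $x\mapsto p_n(1-|x|/n,\,x/n)$ is log-concave on $\{x\ge0:|x|\le n\}$. This is the probability that $n$ independent draws have rank at least $r$, when each draw equals $i\in\mathcal C$ with probability $x_i/n$. As $n\to\infty$, the counts converge to independent Poisson variables with means $x_i$, so the probability converges to $\varphi(x)$. Pointwise limits preserve log-concavity. ∎

Call $\omega=(\tilde R,r)$ a *scenario*, and let
$$g_\omega(y)=\Pr[\mathrm{MBM}(X(y)\mid R)\ge r\mid\omega].$$
Then $F=1-\mathbb E_\omega g_\omega$. Candidate $i$ belongs to $X(y)$ and does not drop out with probability $1-\eta^{\min(1,y_i)}$, independently over $i$. Hence
$$g_\omega(y)=\varphi\big(\ln(1/\eta)\min(\mathbf 1,y)\big),$$
where $\varphi$ is the function of Lemma 1 for the transversal matroid of $\tilde R$.

The function $\varphi$ is continuous, nondecreasing and log-concave, and each coordinate of $\min(\mathbf 1,y)$ is concave. So for $q\in(0,1]$ the set
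$$A(\omega,q)=\{y\in\mathbb R_+^c:g_\omega(y)\ge q\}$$
is closed, convex and upward closed. It does not contain $0$. If it is nonempty, it contains $\mathbf 1$.

For such a set $A$, define $\nu_A(y)=\int_0^1\mathbb 1[y/u\in A]\,du$. Fubini's theorem gives
$$1-F(y)=\mathbb E_\omega\int_0^1\mathbb 1[y\in A(\omega,q)]\,dq,\qquad 1-H(y)=\mathbb E_\omega\int_0^1\nu_{A(\omega,q)}(y)\,dq.\tag{2}$$

**Lemma 2.** *Each $\nu_A$ is concave. Consequently, $H$ and $\tilde H$ are convex.*

*Proof.* If $A$ is empty, then $\nu_A=0$. Otherwise, since $A$ is upward closed,
$$\nu_A(y)=\sup\{u\in[0,1]:y\ge ux\text{ for some }x\in A\}.$$
Suppose $y\ge ux$ and $y'\ge u'x'$ with $x,x'\in A$. For $\alpha\in[0,1]$, put $u''=\alpha u+(1-\alpha)u'$. Then
$$\alpha y+(1-\alpha)y'\ \ge\ \alpha ux+(1-\alpha)u'x'\ =\ u''x''$$
for some convex combination $x''$ of $x$ and $x'$. Since $x''\in A$, taking suprema proves concavity. The second claim follows from (2). ∎

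**Lemma 3.** *Step 1 of FillRank takes polynomial time, and $J=\int_0^cH(y(t))\,dt$ satisfies $\mathbb E J\le\mathrm{OPT}+\varepsilon$.*

*Proof.* Since $H$ is continuous, $\tilde H$ is continuously differentiable, with
$$\partial_i\tilde H(y)=2c\;\mathbb E\big[H(y+\zeta^{+})-H(y+\zeta^{-})\big].$$
Here $\zeta^+$ and $\zeta^-$ are $\zeta$ with coordinate $i$ set to $\frac1{2c}$ and to $0$, respectively.

For uniform $u$, the indicator of $\mathrm{MBM}(X(y/u)\mid R)<r$ has mean $H(y)$. So each partial derivative has an unbiased estimate in $[-2c,2c]$. The program has fewer than $c^2$ variables. Its feasible polytope therefore has diameter at most $c$, and the gradient estimates have norm at most $2c^2$.

After $n$ steps, averaged projected stochastic gradient descent on a convex function has expected error at most the product of these two bounds divided by $\sqrt n$ [18]. Thus $O(c^6/\varepsilon^2)$ steps suffice. Each projection is a convex quadratic program of polynomial size.

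The indicator vectors of the prefixes of an optimal ranking $\sigma^*$ are feasible. Using $H(0)=L(\emptyset)=1$ and both sides of (1),
$$\mathbb EJ\le1+\mathbb E\sum_{k=1}^{c-1}\tilde H(y^k)\le1+\sum_{k=1}^{c-1}L(\sigma_k^*)+\varepsilon=\mathrm{OPT}+\varepsilon.\qquad∎$$

### A.2 Proof of Theorem 1

Condition on the output of Step 1. The path $y(t)$ is nondecreasing and vanishes on $[0,1)$, so $z(t)$ is continuous and nondecreasing. For $t=k+f$ with integer $k\ge1$ and $0\le f<1$,
$$\int_0^t|y(t')|\,dt'\le\frac{k^2-1}2+f\Big(k+\frac12\Big)\le\frac{t^2}2 .$$
Hence $|z(t)|\le t$ for all $t$. Also $z(2c)\ge\mathbf 1$, so every $\theta_i$ is at most $2c$.

The $\theta_i$ are independent, with continuous distribution functions $\psi(z_i(t))$. Ties therefore have probability zero, and $\{i:\theta_i\le t\}$ is distributed as $X(z(t))$.

Let $T$ be the first time at which this set fills $r$ slots under $R$, with $T=2c$ if it never does. The reviewed candidates are exactly those with $\theta_i\le T$. We first bound $T$ and then the number of reviews.

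**Lemma 4.** $\mathbb E\,T\le2J$.

*Proof.* Fix $A=A(\omega,q)$ and put $m_A=\int_0^c(1-\nu_A(y(t)))\,dt$. Since $\nu_A(0)=0$, we have $m_A\ge1$. We claim that
$$\int_0^{2c}\mathbb 1[z(t)\notin A]\,dt\le2m_A.\tag{3}$$
If $A$ is empty, then $m_A=c$ and (3) holds.

Otherwise $\mathbf 1\in A$, so $\nu_A(y(t))=1$ for $t\ge c$. Lemma 2 and Jensen's inequality give
$$\nu_A\Big(\frac{z(2m_A)}2\Big)\ge\frac1{2m_A}\int_0^{2m_A}\nu_A(y(t))\,dt\ge\frac{2m_A-m_A}{2m_A}=\frac12 .$$
Thus $z(2m_A)/(2u)\in A$ for every $0<u<1/2$. Since $A$ is closed, $z(2m_A)\in A$. The path stays in $A$ afterwards, which proves (3).

Finally, $\mathbb E\,T=\int_0^{2c}F(z(t))\,dt$. Average (3) over $\omega$ and $q$, and apply (2). ∎

**Lemma 5.** *For every candidate $i$, $\Pr[\theta_i\le T]\le\rho\,\mathbb E\,z_i(T)$.*

*Proof.* Let $\theta_i'=\theta_i$ if $\xi_i=1$, and let $\theta_i'=\infty$ otherwise. Then $\Pr[\theta_i'>t]=e^{-\Lambda(t)}$, where $\Lambda(t)=\ln(1/\eta)\min(1,z_i(t))$. The function $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0$. So for each fixed $t$,
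$$\mathbb E\,\Lambda(\min(\theta_i',t))=\int_0^te^{-\Lambda}\,d\Lambda=1-e^{-\Lambda(t)}=(1-\eta)\Pr[\theta_i\le t].\tag{4}$$

Define $T_{-i}$ in the same way as $T$, but with candidate $i$ deleted. It is independent of $(\theta_i,\xi_i)$, and $T\le T_{-i}$. If $T<\theta_i'$, then $i$ has contributed nothing by time $T$, so $T_{-i}=T$. In all cases, therefore, $\min(\theta_i',T_{-i})\le T$.

Applying (4) conditionally on $T_{-i}$ gives
$$\Pr[\theta_i\le T]\le\Pr[\theta_i\le T_{-i}]=\frac{\mathbb E\,\Lambda(\min(\theta_i',T_{-i}))}{1-\eta}\le\frac{\mathbb E\,\Lambda(T)}{1-\eta}\le\rho\,\mathbb E\,z_i(T).\qquad∎$$

*Proof of Theorem 1.* By Lemmas 5 and 4, the expected number of reviews is
$$\sum_i\Pr[\theta_i\le T]\le\rho\,\mathbb E|z(T)|\le\rho\,\mathbb E\,T\le2\rho J .$$
Now average over Step 1 and use Lemma 3. Between consecutive integers, each $z_i(t)$ has the form $\alpha+\beta/t$, so Steps 2–4 also take polynomial time. ∎

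### A.3 Proof of Theorem 2

**Label Cover.** An instance is a biregular bipartite graph on $V\cup W$, with a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ on each edge. A labeling satisfies an edge if $\pi_{vw}$ maps the label of $v$ to the label of $w$.

For every $\delta>0$, there are constant-size alphabets for which it is NP-hard to distinguish the following cases [1, 19]; see also [9].

- **YES:** Some labeling satisfies all edges.
- **NO:** Every labeling satisfies at most a $\delta$ fraction of the edges.

By taking disjoint copies, we may assume that $|V|$ exceeds any given constant.

Fix an integer $\tau\ge2$. A *query at $w\in W$* is a random pair $(\mathbf v,i)\in V^\tau\times[\tau]$. The index $i$ is uniform, $v_i$ is a uniform neighbor of $w$, and the other coordinates are independent and uniform in $V$. For this query, a label $\mathbf a\in\Sigma_V^\tau$ has *projection* $\pi_{v_iw}(a_i)$.

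**Lemma 6.** *Let $w$ be uniform in $W$.*

*(a) Let $f:V^\tau\to[0,1]$ have mean $\bar f$, and let $f_w$ be the mean of $f(\mathbf v)$ over a query at $w$. Then $\mathbb E(f_w-\bar f)^2\le1/\tau$.*

*(b) In the NO case, give each tuple a list of at most $D$ labels. For two independent queries at $w$, the probability that their lists contain labels with equal projections is at most $D^2\delta$.*

*Proof.* (a) For a uniform tuple $\mathbf v$, let $f_i(v)=\mathbb E[f(\mathbf v)\mid v_i=v]-\bar f$. The variables $f_i(v_i)$ are projections of $f-\bar f$ onto mutually orthogonal subspaces, so $\sum_i\mathbb Ef_i^2\le1$. For a query, $f_w-\bar f=\mathbb E[f_i(v_i)\mid w]$, and $v_i$ is unconditionally uniform by biregularity. Jensen's inequality gives $\mathbb E(f_w-\bar f)^2\le\frac1\tau\sum_i\mathbb Ef_i^2\le\frac1\tau$.

(b) Label each $w$ by drawing a query at $w$ and projecting a random label from its list. Label each $v$ by placing it in a random coordinate of a random tuple, and reading that coordinate of a random label from the tuple's list. Use arbitrary labels when a list is empty.

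On a uniform edge $(v,w)$, these two experiments produce independent queries at $w$. If their lists contain labels with equal projections, the edge is satisfied with probability at least $1/D^2$. The expected fraction of satisfied edges is at most $\delta$. ∎

**Parameters.** Fix $\gamma\in(0,1/10)$, and let $Q=\lceil1/\gamma\rceil$ and $b=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$. For an integer $d$, put
$$m=\Big\lceil\frac{\ln(bd/\gamma)}{\ln(1/\eta)}\Big\rceil,\qquad h=dm,\qquad D=\frac{(1-\gamma)\,Q\,d\ln d}{1-\eta}.$$
Choose $d$ large enough that the following two properties hold.

- **(P1)** $(1-2\gamma)\rho Q\le D/h\le\rho Q$. The upper bound always holds, and $D/h\to(1-\gamma)\rho Q$ as $d\to\infty$.
- **(P2)** Let $Y$ be any sum of independent indicators with mean at most $(1-\gamma)d\ln d$. Then $Y$ independent uniform draws from $[d]$ cover $[d]$ with probability at most $\gamma$.

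For (P2), Chebyshev's inequality gives $Y\le(1-\gamma/2)d\ln d$ except with probability $4/(\gamma^2d\ln d)$. By the classical coupon collector threshold, that many draws cover $[d]$ with probability tending to zero.

Next set $\tau=\lceil h^2/\gamma^3\rceil$ and $\delta=\gamma/(bh^2D^2)$, which fixes the alphabets. Finally, choose an integer $B\ge\rho$ with $\gamma^BB|\Sigma_V|^\tau\le\gamma$. All these constants depend only on $\eta$ and $\gamma$.

**Construction.** Let $N=|V|^\tau$. A candidate consists of a tuple $\mathbf v\in V^\tau$, a label $\mathbf a\in\Sigma_V^\tau$, a *class* in $[Q]$ and a *copy number* in $[B]$. Thus $c=NQB|\Sigma_V|^\tau$. There are $b$ blocks of $d$ slots each, and the target is $r=s=bd$.

Generate $\tilde R$ as follows.

1. Draw a uniform $w\in W$. For each block, draw $h$ independent queries at $w$.
2. For each $\lambda\in\Sigma_W$, independently draw a uniform class $\kappa_\lambda\in[Q]$ and a uniform $m$-to-one map $\phi_\lambda:[h]\to[d]$.
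3. If two of the $bh$ queries have the same tuple, set $\tilde R=0$.
4. Otherwise, consider a candidate whose tuple is that of the $j$th query of some block, and let $\lambda$ be the projection of its label. If its class is $\kappa_\lambda$, make it eligible for slot $\phi_\lambda(j)$ of that block. All other entries are zero.

This distribution has polynomial support and can be listed in polynomial time. Every row has at most one nonzero entry. Since $\tau\ge2$, a tuple is repeated with probability at most $(bh)^2/|V|$.

**The YES case.** Take the candidates whose labels agree coordinatewise with a satisfying labeling. Rank them by copy number, and within each copy number by class. Put all other candidates last. The ranking begins with $B$ rounds of $NQ$ candidates each.

Suppose that no tuple is repeated. For every query, the chosen label projects to the label $\lambda$ of $w$. So in each round every slot has exactly $m$ eligible candidates, all of class $\kappa_\lambda$. Given $\tilde R$, each round on its own fails to fill the slots with probability at most $bd\,\eta^m\le\gamma$, independently of the other rounds.

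If the first successful round follows $j$ failed rounds, then $k_{\min}\le jNQ+\kappa_\lambda N$. Therefore, for sufficiently large $|V|$,
$$\mathrm{OPT}\le\frac{N(Q+1)}2+\frac{\gamma}{1-\gamma}NQ+c\Big(\gamma^B+\frac{(bh)^2}{|V|}\Big)\le\Big(\frac12+3\gamma\Big)NQ.\tag{5}$$

**The NO case.** Let $k_0=(1-2\gamma)ND/h$. By (P1) and $B\ge\rho$, we have $k_0<c$. We show that every set $X$ with $|X|\le k_0$ fills all slots with probability at most $4\gamma$.

Let $n(\mathbf v)$ count the candidates of $X$ with tuple $\mathbf v$, and let $f(\mathbf v)=\min(1,n(\mathbf v)/D)$. Then $\bar f\le(1-2\gamma)/h$. Call a block *light* if the sum of $f$ over its queries is less than 1. The queries of a light block carry fewer than $D$ candidates of $X$ in total. We exclude three events.

1. By Lemma 6(a), $f_w>(1-\gamma)/h$ with probability at most $h^2/(\tau\gamma^2)\le\gamma$.
2. Given any other $w$, Markov's inequality shows that each block is light with probability at least $\gamma$. The blocks' queries are independent given $w$, so no block is light with probability at most $(1-\gamma)^b\le\gamma$.
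3. For tuples with $n(\mathbf v)<D$, list the labels that occur with $\mathbf v$ in $X$. Give all other tuples empty lists. By Lemma 6(b), two queries in one block have listed labels with equal projections with probability at most $bh^2D^2\delta=\gamma$.

Condition on a choice of $w$ and queries outside these events. If a tuple is repeated, then $X$ fails. Otherwise, fix a light block, and group the candidates of $X$ on its queries by their projection $\lambda$. Let $n_\lambda$ be the group sizes, so that $\sum_\lambda n_\lambda<D$.

Each nonempty group lies on a single query $j_\lambda$. It can therefore fill only the slot $\phi_\lambda(j_\lambda)$. These slots are independent and uniform in $[d]$.

Call a group *live* if some member has class $\kappa_\lambda$ and does not drop out. This has probability at most $(1-\eta)n_\lambda/Q$. These events are independent of each other and of the maps $\phi_\lambda$. The expected number of live groups is at most
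$$(1-\eta)D/Q=(1-\gamma)d\ln d .$$
By (P2), the block is filled with probability at most $\gamma$. This proves the bound $4\gamma$.

Applying the bound to all prefixes of length at most $k_0$, and using (P1), we obtain
$$\mathrm{OPT}\ge(1-4\gamma)k_0\ge(1-8\gamma)\rho\,NQ.\tag{6}$$

The ratio of (6) to (5) tends to $2\rho$ as $\gamma\to0$. On these instances, the cost of a given ranking can be computed exactly in polynomial time. Indeed, given $\tilde R$, a prefix with $e_j$ eligible candidates for slot $j$ succeeds with probability $\prod_j(1-\eta^{e_j})$. For small enough $\gamma$, a $(2\rho-\varepsilon)$-approximate ranking therefore distinguishes the two cases. ∎

### A.4 Proof of Theorem 3

Let $L^*(k)=\min_{|X|\le k}L(X)$. Let $j$ range over $1,2,4,\dots$, up to the first power of two that is at least $c$.

As in Lemma 3, minimize $\tilde H$ over $\{y\in[0,1]^c:|y|\le j\}$ to expected error $\varepsilon/2$, and then add $\frac1{2c}\mathbf 1$. By (1), the resulting $y$ satisfies $|y|\le2j$ and $\mathbb EH(y)\le L^*(j)+\varepsilon/2$.

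For $u\ge\gamma/3$ we have $F(y/u)\ge F(3y/\gamma)$. Hence $F(3y/\gamma)\le H(y)/(1-\gamma/3)$.

Since $\psi(v)\le\rho v$, the size of $X(3y/\gamma)$ has mean and variance at most $\mu=6\rho j/\gamma$. By Chebyshev's inequality, it exceeds $2\mu$ with probability at most $1/\mu\le\gamma/6$. Resample until the size is at most $2\mu$, and call the result $X_j$. Then
$$\mathbb E\,L(X_j)\le\frac{\mathbb EH(y)}{(1-\gamma/3)(1-\gamma/6)}\le(1+\gamma)L^*(j)+\varepsilon .$$

List $X_1,X_2,X_4,\dots$ without repetitions, followed by any remaining candidates. Given $k$, choose $j$ with $k\le j<2k$. The set $X_j$ lies within the first $24\rho j/\gamma\le Kk$ positions, and $L^*(j)\le L^*(k)$. Since $L$ is nonincreasing, the theorem follows. ∎

### A.5 Details of Example 1

We analyze MatchRank with exact expectations. At each step it appends a candidate that most increases $\mathbb E\,\mathrm{MBM}(X\mid R)$.

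Let $G$ be large. Group $\ell\in[G]$ has $b_\ell=G^44^\ell$ interchangeable slots, so $\ln s=\Theta(G)$. Put $Z=16b_G$. There are $2Z$ generalists, and $2Z$ specialists for each group. All candidates are independent.

A generalist is relevant to exactly group $\ell$ with probability $b_\ell/Z$. A specialist for $\ell$ is relevant to that group with probability $4b_\ell/Z$. With the remaining probability, which is at least $3/4$, a candidate is relevant to nothing.

For a prefix, let $\mu_\ell b_\ell$ be the expected number of candidates relevant to group $\ell$. Let $q_\ell$ be the probability that the group is not full. A generalist adds $1/Z$ to every $\mu_\ell$ and has marginal gain $\sum_\ell b_\ell q_\ell/Z$. A specialist for $\ell$ adds $4/Z$ to $\mu_\ell$ and has gain $4b_\ell q_\ell/Z$.

Put $\gamma=1/(10G)$. Call a group *low* if $\mu_\ell\le1-\gamma$, and *high* if $\mu_\ell\ge1+\gamma$. Since $\gamma^2b_\ell=\Omega(G^2)$, Chernoff bounds give $q_\ell\ge1/2$ for low groups and $q_\ell\le4^{-G}/G$ for high groups.

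Suppose that every group is low or high, and that $\ell$ is the largest low group. A specialist for $\ell$ is still available, with gain at least $2b_\ell/Z$. A generalist has gain at most $(\frac43b_\ell+G^4)/Z<2b_\ell/Z$.

So while a low group exists, MatchRank chooses a generalist only when some $\mu_\ell$ lies in $(1-\gamma,1+\gamma)$. Each such choice raises that $\mu_\ell$ by $1/Z$, so there are at most $G(2\gamma Z+1)\le Z/4$ of them. Each group therefore needs at least $Z/8$ specialists before it stops being low. Every prefix shorter than $GZ/8$ then fails with probability at least $1/2$, which gives $\mathbb E[k_{\min}]\ge GZ/16$.

In contrast, ranking all generalists first makes every group high after $2Z$ reviews. That ranking has
$$\mathbb E[k_{\min}]\le2Z+4^{-G}\cdot2Z(G+1)\le3Z .$$
The ratio is at least $G/48=\Omega(\log s)$. ∎
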